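\documentclass[letterpaper]{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\gain}{\operatorname{gain}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ins}[1]{\textup{\textsc{#1}}}

\begin{document}

\title{Approximation Thresholds for the Gain in\\ Graph Coalition Structure Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study coalition structure generation over graphs with edge sum valuations, where a structure is scored by its {\it gain} over the grand coalition. Up to sign, this is the minimum cost multicut objective used in image segmentation. On planar graphs the best split into two coalitions can be found in polynomial time, and it is known from the four colour theorem to collect $2/3$ of the optimal gain. We prove that every larger ratio is NP--hard to achieve, even for weights $\pm1$, and that it cannot be achieved in time $2^{o(\sqrt n)}$ under the Exponential Time Hypothesis. Unconditionally, no linear programming relaxation of polynomial size achieves a larger constant ratio. Assuming P $\neq$ NP and weights written in unary, we also find the threshold for other classes. For $K_k$ minor free graphs it is $1$, $2/3$ or $0$ according as $k\leq4$, $k=5$ or $k\geq6$. It is $3/5$ on the projective plane and the Klein bottle, $4/7$ on the torus, and $1/2+(1+o(1))/\sqrt{24g}$ on a surface of Euler genus $g$. The same construction shows that the shortest odd path and shortest two disjoint paths problems with conservative weights are NP--hard on planar graphs.
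\end{abstract}


\section{Introduction}\label{sec:intro}
\noindent
In {\it coalition structure generation}, each subset $C$ of a set $N$ of $n$ agents has a value $v(C)$, and one looks for a partition of $N$ with the largest total value. The parts are called {\it coalitions} and the partition a {\it coalition structure}. For arbitrary valuations the standard exact methods take exponential time~\cite{Yeh,Sandholm}. Voice, Polukarov and Jennings~\cite{VPJ} proposed to exploit a graph on the agents that records which of them interact. Their basic example is the {\it edge sum} valuation, in which a coalition is worth the total weight, positive or negative, of the edges inside it. They proved that the optimum is NP--hard to find even on planar graphs, and named approximability as the next question. The journal version~\cite{VPJ12} gives a polynomial algorithm for bounded treewidth. Bachrach et al.~\cite{BKKZ} have another proof of planar hardness, and Guo and Zhang~\cite{GuoZhang} recently applied that hardness to the counting of colourings.

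Approximability depends on the baseline from which values are measured. For the improvement over the structure of singletons, there are constant factor algorithms on planar and minor free graphs~\cite{BKKZ}. In the language of correlation clustering, there are approximation schemes on planar graphs both for the weight of agreements~\cite{FLM} and for the weight of disagreements~\cite{KMZ}. Another natural baseline is the {\it grand coalition} $N$: how much do the agents gain by splitting up? This is, up to sign, the energy minimised in multicut models of image segmentation~\cite{Andres,YIF}. The gain may be tiny compared with the edge weights, so none of the above algorithms has a guarantee for it.

Yarkony, Ihler and Fowlkes~\cite{YIF} deduced from the four colour theorem that on a planar graph the best split into two coalitions, which is computable by matching, collects $2/3$ of the optimal gain. To our knowledge no better ratio has been obtained, and an approximation scheme has not been ruled out. The schemes for the other objectives make it natural to expect one.

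In this paper we show that there is none unless P $=$ NP, and that $2/3$ is the exact threshold. We then show that map colouring bounds govern the threshold beyond the plane as well.


\subsection{The gain of a coalition structure}\label{subsec:gain}
\noindent
Let $G=(N,E)$ be a connected graph with integer edge weights $w$, and let $v(C)$ be the total weight of the edges with both ends in $C$. Weights are written in unary throughout. This makes the hardness results stronger, but it is a restriction on the algorithmic ones. A coalition structure {\it cuts} an edge if the ends lie in different coalitions. Its {\it cut vector} $x\in\{0,1\}^E$ has $x_e=1$ exactly for the cut edges. We often describe a structure by giving each node a {\it label}, the name of its coalition. A structure {\it separates} three nodes if they have three different labels.

\begin{definition}\label{def:gain}
Put $\theta=-w$. The \emph{gain} of a coalition structure $\cC$ with cut vector $x$ is
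\[
\gain(\cC)=\sum_{C\in\cC}v(C)-v(N)=\sum_{e\in E}\theta_e x_e .
\]
The \emph{threshold} $\rho(\cG)$ of a class of graphs $\cG$ is the supremum of all $\alpha\in[0,1]$ for which some polynomial time algorithm, on every instance over a graph from $\cG$, returns a structure with at least $\alpha$ times the optimal gain.
\end{definition}

We specify instances by $\theta$ from now on. The threshold can also be read in terms of the objective $\sum_{C}v(C)$ itself. The valuations allowed in~\cite{VPJ} are those {\it independent of disconnected members} (IDM). They include all $v$ for which non-adjacent nodes never affect each other's marginal contributions, and in particular all sums of node weights and edge weights. Node weights add a constant to the objective, so a ratio is meaningful only after some normalisation. Under the normalisation $v(N)\geq0$, the threshold for such valuations is exactly $\rho(\cG)$. Indeed, a ratio for the gain survives the addition of a non-negative constant, and node weights can be chosen to make $v(N)=0$.

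We write $\delta(S)$ for the set of edges with exactly one end in $S$. {\it Signed max cut} is the problem of finding a set $S\subseteq N$, possibly empty, that maximises $\theta(\delta(S))$. For $k\geq2$ we put
\[
r(k)=\frac{\lfloor k^2/4\rfloor}{\binom k2}=\frac12+\frac1{2k}+O(k^{-2}).
\]
Thus $r(3)=r(4)=2/3$, $r(5)=r(6)=3/5$ and $r(7)=r(8)=4/7$.


\subsection{Main results}\label{subsec:results}
\noindent
Our results rest on one construction. It is a planar instance in which no structure has negative cost, and in which three given nodes can be separated at no cost if and only if a formula is satisfiable.

\begin{theorem}\label{thm:disc}
Let $\varphi$ be a CNF formula with $L\geq1$ literal occurrences and no empty clause. In time polynomial in $L$ one can construct
\begin{itemize}
\item a connected loopless plane multigraph $D$ with $O(L^2)$ nodes and edges, whose outer face is bounded by a cycle $a,b,c,b^*$,
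\item a linear form $\sigma(x)=\sum_e\sigma_ex_e$ with integer coefficients $|\sigma_e|\leq2$, and
\item an edge $e_\xi$ for each variable $\xi$ of $\varphi$,
\end{itemize}
such that the following hold for coalition structures over $D$ and their cut vectors.
\begin{enumerate}
\item[(a)] Always $\sigma\geq0$. If $\sigma=0$, this remains true when coalitions are merged.
\item[(b)] For each satisfying assignment of $\varphi$, some structure with three coalitions separates $a,b,c$, has $\sigma=0$, and cuts $e_\xi$ exactly when $\xi$ is true.
\item[(c)] If a structure separates $a,b,c$ and has $\sigma=0$, then $b^*$ is in the coalition of $b$, and $\varphi$ has a satisfying assignment such that $e_\xi$ is cut for every true $\xi$.
\end{enumerate}
\end{theorem}

We prove this in Section~\ref{sec:disc}. Its main consequence is that the bound of~\cite{YIF} is optimal.

\begin{theorem}\label{thm:planar}
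For every $\alpha>2/3$, it is NP--hard to approximate the optimal gain within ratio $\alpha$ on planar graphs with weights $\pm1$. Under the Exponential Time Hypothesis, this cannot be done in time $2^{o(\sqrt n)}$.
\end{theorem}

Four labels suffice to describe any cut vector of a planar graph~\cite{YIF}, so the planar separator theorem~\cite{LT} gives an exact algorithm with running time $2^{O(\sqrt n)}$ for these instances. Up to the constant in the exponent, then, any improvement on $2/3$ costs as much as an exact solution under that hypothesis. The next two theorems go beyond the plane.

\begin{theorem}\label{thm:minor}
Assume P $\neq$ NP and unary weights, and let $\cG$ be a minor closed class.
\begin{enumerate}
\item[(i)] If $\cG$ omits some planar graph, then $\rho(\cG)=1$.
\item[(ii)] If $\cG$ contains all planar graphs and signed max cut is polynomial on $\cG$, then $1/2<\rho(\cG)\leq2/3$.
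\item[(iii)] If signed max cut is not polynomial on $\cG$, then $\rho(\cG)=0$.
\end{enumerate}
For $K_k$ minor free graphs the threshold is $1$ if $k\leq4$, $2/3$ if $k=5$, and $0$ if $k\geq6$.
\end{theorem}

Part (i) follows from earlier work and is included to complete the classification. For a fixed closed surface $\Sigma$, let $\rho(\Sigma)$ be the threshold of the graphs that embed in $\Sigma$, and let $\chi(\Sigma)$ be their largest chromatic number.

\begin{theorem}\label{thm:surface}
Assume P $\neq$ NP and unary weights, and let $\Sigma$ have Euler genus $g$. If $g\leq4$, then $\rho(\Sigma)=r(\chi(\Sigma))$. This equals $2/3$ for the sphere, $3/5$ for the projective plane and the Klein bottle, and $4/7$ for the torus and for $g\in\{3,4\}$. As $g\to\infty$,
\[
\rho(\Sigma)=\frac12+\frac1{\sqrt{24g}}+O\Bigl(\frac{\log g}{g}\Bigr).
\]
\end{theorem}

For linear programs the planar threshold needs no complexity assumption. Let $P(G)$ be the convex hull of the cut vectors of all coalition structures over $G$. The {\it extension complexity} of a polytope is the least number of facets of a polytope that projects onto it.

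\begin{theorem}\label{thm:lp}
Fix $1<\lambda<3/2$. For infinitely many $n$ there is a planar graph $G$ with $n$ nodes such that every polytope $Q$ with $P(G)\subseteq Q\subseteq\lambda P(G)$ has extension complexity $2^{\Omega(n^{1/6})}$. For $\lambda=3/2$, every planar graph has such a $Q$ of polynomial extension complexity.
\end{theorem}

Our last result comes from planar duality. Edge weights on an undirected graph are {\it conservative} if no cycle has negative weight. Answering a question of Lov\'asz, Schlotter and Seb\H{o}~\cite{SS} proved that finding a shortest odd path is NP--hard for such weights, as are the other two problems below. Their proof starts from a directed disjoint paths problem, and they left the planar case open. Note that the existence of a fixed number of disjoint paths can be decided in polynomial time in planar digraphs~\cite{Schrijver}.

\begin{theorem}\label{thm:paths}
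On planar graphs with conservative weights, it is NP--hard to find each of the following: two internally disjoint paths of least total weight between two given nodes; a shortest odd cycle through a given node; a shortest odd path between two given nodes.
\end{theorem}

The difficulty in Theorem~\ref{thm:disc} lies in property (a). In a reduction such as that of~\cite{VPJ}, every component earns its own reward. A structure can then give up a single component at a negligible relative loss. Here every component must cost nothing when all its nodes have the same label, so no component can force two labels to differ. The only source of distinct labels is the triple $a,b,c$, and these three labels have to be carried across the whole formula without crossings. A component that stores a bit tends to let a label leak away, and our main task is to prevent this. The idea of protecting components one after another along a chain comes from the switches of Fortune, Hopcroft and Wyllie~\cite{FHW}, whose construction is not planar.


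\section{General Graphs}\label{sec:general}
\noindent
We begin with three short lemmas. The first allows us to use parallel edges and integer weights freely.

\begin{lemma}\label{lem:unit}
An instance over a connected loopless multigraph can be converted in polynomial time into an instance over a connected simple graph, with weights $\pm1$ and the same optimal gain. Embeddability in any given surface is preserved.
\end{lemma}
\begin{proof}
Write the weight of each edge $ij$ as a non-empty sum of at most $|\theta_{ij}|+2$ terms $\epsilon=\pm1$. Replace the edge by one path $i,u,j$ for each term, where $u$ is a new node, $\theta_{iu}=\epsilon$ and $\theta_{uj}=-1$. If $i$ and $j$ have the same label, the path contributes $0$ or $\epsilon-1$, depending on the label of $u$. Otherwise it contributes $\epsilon$, $-1$ or $\epsilon-1$. In both cases its best contribution is $\epsilon x_{ij}$.
\end{proof}

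The second is the averaging argument of~\cite[Proposition 1]{YIF}, for any number of colours.

\begin{lemma}\label{lem:average}
Suppose that all simple minors of $G$ are $k$-colourable, where $k\geq2$, and let $x$ be the cut vector of a coalition structure. Then $r(k)x$ is a convex combination of incidence vectors of cuts $\delta(S)$. Hence a signed max cut collects at least $r(k)$ times the optimal gain.
\end{lemma}
\begin{proof}
Splitting coalitions into their connected components does not change $x$. Contract these components and colour the resulting minor properly with $k$ colours. Choose $\lfloor k/2\rfloor$ of the colours uniformly at random, and let $S$ consist of the nodes that received them. Each edge $e$ lies in $\delta(S)$ with probability exactly $r(k)x_e$.
\end{proof}

The third shows that signed max cut cannot be avoided.

\begin{lemma}\label{lem:augment}
Suppose that a polynomial time algorithm finds a structure of positive gain, whenever one exists, on all instances over graphs from $\cG$. Then signed max cut with unary weights is polynomial on the connected graphs of $\cG$.
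\end{lemma}
\begin{proof}
Start with $S=\emptyset$. Obtain $\theta'$ from $\theta$ by changing the signs on $\delta(S)$. For every $C\subseteq N$,
\[
\theta'(\delta(C))=\theta(\delta(S\mathbin{\triangle}C))-\theta(\delta(S)).
\]
Run the algorithm on $\theta'$. If it finds no structure of positive gain, $S$ is optimal. Otherwise it returns some $\cC$ with $\frac12\sum_{C\in\cC}\theta'(\delta(C))>0$. Choose $C\in\cC$ with $\theta'(\delta(C))>0$, replace $S$ by $S\mathbin{\triangle}C$, and repeat. Each round improves the cut by at least $1$, so there are at most $\sum_e|\theta_e|$ improvements.
\end{proof}


\section{Three Coalitions in a Disc}\label{sec:disc}
\noindent
This section proves Theorem~\ref{thm:disc}. We first translate $\varphi$ into a program for a very simple machine, and then build a planar component for each of its instructions.

\subsection{Programs}\label{subsec:programs}
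\noindent
The machine holds a list of bits and a cursor, which stands between two bits or at an end of the list. It has the following instructions.
\begin{itemize}
\item \ins{New} chooses a bit $\xi$, its {\it outcome}. It inserts $\xi$ immediately to the left of the cursor and $\bar\xi$ immediately to the right.
\item \ins{And} and \ins{Or} replace the two bits nearest to the cursor on a specified side by their conjunction or disjunction.
\item \ins{Test} removes the bit nearest to the cursor on a specified side, and fails if that bit is $0$.
\end{itemize}
A {\it program} is a sequence of instructions that starts and ends with the empty list, and in which every instruction finds the bits it needs. A run is determined by the outcomes of the \ins{New} instructions. It is {\it accepting} if no \ins{Test} fails. The next lemma removes crossings in the spirit of Lichtenstein~\cite{Lichtenstein}.

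\begin{lemma}\label{lem:program}
From $\varphi$ one can compute in polynomial time a program of length $O(L^2)$, with one designated \ins{New} instruction for each variable. The tuples of outcomes that the designated instructions have in accepting runs are exactly the satisfying assignments of $\varphi$.
\end{lemma}
\begin{proof}
We derive further operations. Say that a sequence of instructions {\it simulates} a possibly nondeterministic operation if two conditions hold on every input. First, the sequence can produce every output of the operation without failing. Second, whatever it produces without failing is bitwise at most some output of the operation.

The instructions, and all the operations below, are monotone: a step that is possible from one list is possible from any bitwise larger list, with a result that is at least as large (for \ins{New}, with the same outcome). So when an operation is replaced by its simulation, every old accepting run can be reproduced, and every new accepting run is dominated step by step by an old one with the same outcomes elsewhere. For the same reason, simulations can be nested.

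\smallskip\noindent
{\it Move.} We write $|$ for the cursor. To turn $\alpha\,|$ into $|\,\alpha$, apply \ins{New} to get $\alpha\,\xi\,|\,\bar\xi$, and test $\alpha\vee\xi$. This leaves $\bar\xi\leq\alpha$, with equality possible. The opposite move is symmetric. From now on we move the cursor as needed.

\smallskip\noindent
{\it Copy.} To turn $\alpha$ into $\alpha\,\alpha$, apply \ins{New} twice to get $\alpha\,\xi\,\eta\,\bar\eta\,\bar\xi$, and test $\alpha\vee(\xi\wedge\eta)$. If $\alpha=0$ this leaves $00$, and if $\alpha=1$ it can leave $11$.

\smallskip\noindent
{\it Fork.} This operation turns $0$ into $00$, and $1$ into either $10$ or $01$. Copy $\alpha$, apply \ins{New} between the copies, and form $\alpha\wedge\xi$ and $\bar\xi\wedge\alpha$.

\smallskip\noindent
{\it Insert $101$ or $010$.} Two \ins{New} instructions give $\xi\,\bar\eta\,\eta\,\bar\xi$. Copy $\eta$ and test $\eta\vee\bar\xi$ on the last two bits. This leaves $\xi\,\bar\eta\,\eta$ with $\xi\leq\eta$, that is, one of $101$, $010$ and $001$.

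\smallskip\noindent
{\it Insert an arbitrary word $\xi\,\eta\,\bar\xi\,\bar\eta$.} Insert $101$ or $010$, and use two forks to turn the middle bit into three. This gives $\nu_1\nu_2\nu_3\nu_4\nu_1$, where exactly one of $\nu_1,\ldots,\nu_4$ is $1$, and it may be any of them. Copy $\nu_2,\nu_3,\nu_4$ and form
\[
\nu_1\vee\nu_2,\quad \nu_2\vee\nu_3,\quad \nu_3\vee\nu_4,\quad \nu_4\vee\nu_1 .
\]
The possible results are $1001$, $1100$, $0110$ and $0011$, as required.

\smallskip\noindent
{\it Swap.} To turn $\alpha\,\beta$ into $\beta\,\alpha$, extend it to $\alpha\,\beta\,\xi\,\eta\,\bar\xi\,\bar\eta$. Test $\beta\vee\xi$ and then $\alpha\vee\eta$. This leaves $\bar\xi\leq\beta$ and $\bar\eta\leq\alpha$, and both equalities can hold together.

\smallskip
Each of these simulations has constant length. Add the clause $\xi\vee\bar\xi$ to $\varphi$ for each variable $\xi$, so that every literal occurs. The program uses one designated \ins{New} for each variable, and copies each literal until there is one bit for each occurrence. It groups these bits by clause using bubble sort, which takes $O(L^2)$ swaps and moves. Finally it forms and tests the disjunction of each group.
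\end{proof}


\subsection{Components}\label{subsec:components}
\noindent
We grow a plane graph downwards from a path with three nodes. The current lower boundary is a path, which we call the {\it row}. There are two kinds of step.
\begin{itemize}
\item {\it Inserting} a new node between two consecutive nodes of the row joins it to both.
\item {\it Removing} an inner node from the row joins its two neighbours in the row by a new edge drawn below it. The node stays in the graph.
\end{itemize}
Each step adds one triangular face below the row, so the graph is always plane. The two ends of the row never change.

The new face may carry one {\it constraint} $u\in\{i,j\}$, where $u,i,j$ are its three nodes in any order. The constraint says that $u$ has the label of $i$ or the label of $j$. A labelling is {\it valid} if it meets all constraints. In this subsection node names are local to each component, and the name of a node also stands for its label. Labels are not assumed to lie in $\{1,2,3\}$.

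The first two components are given in Table~\ref{tab:components}. The {\it split} turns three consecutive nodes $a\,b\,c$ of the row into $a\,p\,h\,q\,c$. The {\it probe} turns $h\,q\,c$ into $h\,q'\,c'\,z\,c$.

\begin{table}[ht]
\centering
\begin{tabular}{lll|lll}
\multicolumn{3}{c|}{Split, starting from $a\,b\,c$} & \multicolumn{3}{c}{Probe, starting from $h\,q\,c$}\\
step & row & constraint & step & row & constraint\\ \hline
S1 & $a\,s\,b\,c$ & $s\in\{a,b\}$ & P1 & $h\,q\,z\,c$ & $c\in\{q,z\}$\\
S2 & $a\,s\,b\,t\,c$ & $t\in\{b,c\}$ & P2 & $h\,u\,q\,z\,c$ & $q\in\{h,u\}$\\
S3 & $a\,s\,t\,c$ & $b\in\{s,t\}$ & P3 & $h\,u\,z\,c$ & none\\
S4 & $a\,s\,d\,t\,c$ & $d\in\{s,t\}$ & P4 & $h\,u\,c'\,z\,c$ & $z\in\{u,c'\}$\\
S5 & $a\,p\,s\,d\,t\,c$ & $a\in\{p,s\}$ & P5 & $h\,q'\,u\,c'\,z\,c$ & $q'\in\{h,u\}$\\
S6 & $a\,p\,s\,d\,t\,q\,c$ & $c\in\{t,q\}$ & P6 & $h\,q'\,c'\,z\,c$ & $q'\in\{u,c'\}$\\
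S7 & $a\,p\,d\,t\,q\,c$ & $d\in\{p,s\}$ & & & \\
S8 & $a\,p\,d\,q\,c$ & $d\in\{t,q\}$ & & & \\
S9 & $a\,p\,h\,d\,q\,c$ & $p\in\{h,d\}$ & & & \\
S10 & $a\,p\,h\,q\,c$ & $q\in\{h,d\}$ & & &
\end{tabular}
\caption{Each line shows the row after one step and the constraint on the new face.}\label{tab:components}
\end{table}

The split sends the pattern $1,2,3$ either to the left three nodes of its output or to the right three.

\begin{lemma}\label{lem:split}
If $(a,b,c)=(1,2,3)$, then the values of $(a,p,h,q,c)$ in valid labellings of the split are exactly $(1,2,3,3,3)$ and $(1,1,1,2,3)$.
\end{lemma}
\begin{proof}
By S3, $s=2$ or $t=2$. Suppose that $t=2$. Then $q=3$ by S6. We have $d\in\{1,2\}$ by S1 and S4, and $d\in\{2,3\}$ by S8, so $d=2$. Now S10 gives $h=3$, and S9 gives $p\in\{2,3\}$. Hence $s=1$ by S5, and $p=2$ by S7. Conversely, $(s,t,d,p,h,q)=(1,2,2,2,3,3)$ meets all ten constraints.

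The set of constraints is unchanged when we exchange $a$ with $c$, $s$ with $t$, and $p$ with $q$. So the case $s=2$ gives the mirror image, with labels $1$ and $3$ exchanged.
\end{proof}

The probe passes three distinct labels on unchanged. It lets $z$ take the label $2$ when its inputs are all equal, and prevents this when they are $1,2,3$.

\begin{lemma}\label{lem:probe}
If $(h,q,c)=(1,2,3)$, then the probe has exactly one valid labelling, and in it $(q',c',z)=(2,3,3)$. If $h=q=c$, then it has a valid labelling with $q'=c'=c$ and $z=2$.
\end{lemma}
\begin{proof}
In the first case P1 gives $z=3$, P2 gives $u=2$, and P4 gives $c'=3$. Then P5 and P6 give $q'\in\{1,2\}\cap\{2,3\}$. These labels meet all the constraints. In the second case take $u=z=2$ and $q'=c'=c$.
\end{proof}

The component for \ins{New} starts from $a\,b\,c$. Apply the split, then the probe to $h\,q\,c$, and then the mirror image of the probe to $a\,p\,h$. This part of the row becomes
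\[
a\;y\;a'\;p'\;h\;q'\;c'\;z\;c .
\]
Finish with four steps:
\begin{enumerate}
\item[M1.] Remove $h$, with the constraint $h\in\{p',q'\}$.
\item[M2.] Insert $b'$ between $p'$ and $q'$, with no constraint.
\item[M3.] Remove $p'$, with the constraint $p'\in\{a',b'\}$.
\item[M4.] Remove $q'$, with the constraint $q'\in\{b',c'\}$.
\end{enumerate}
In total, $a\,b\,c$ has become $a\,y\,a'\,b'\,c'\,z\,c$.

\begin{lemma}\label{lem:new}
Let $(a,b,c)=(1,2,3)$. Every valid labelling of this component has $(a',b',c')=(1,2,3)$, and has $y=1$ or $z=3$. Both $(y,z)=(2,3)$ and $(y,z)=(1,2)$ occur in valid labellings.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:split} and symmetry, it is enough to treat the case $(p,h,q)=(1,1,2)$. Lemma~\ref{lem:probe} applied to the right probe gives $(q',c',z)=(2,3,3)$. Then M1 gives $p'=1$, M4 gives $b'=2$, and M3 gives $a'=1$.

For existence, note that $a=p=h=1$. By Lemma~\ref{lem:probe}, the left probe has a valid labelling with $p'=a'=1$ and $y=2$. With $b'=2$, the constraints M1, M3 and M4 all hold.
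\end{proof}


\subsection{The reduction}\label{subsec:reduction}
\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Start with the row $a\,b\,c$ and follow the program of Lemma~\ref{lem:program}. Between instructions the row has the form
\[
a_{i+1}\;y_i\;a_i\;\cdots\;a_2\;y_1\;a_1\;\;b_1\;\;c_1\;z_1\;c_2\;\cdots\;c_j\;z_j\;c_{j+1}.
\]
The node $b_1$ represents the cursor. The nodes $y_1,\ldots,y_i$ and $z_1,\ldots,z_j$ are {\it cells}, and represent the bits to its left and right. The remaining nodes are {\it spacers}. The instructions are implemented as follows. We describe those that act on the left, and use mirror images on the right.
\begin{itemize}
\item For \ins{New}, apply the component of Lemma~\ref{lem:new} to $a_1\,b_1\,c_1$. If the instruction is designated for $\xi$, let $e_\xi$ be the edge from $a_1$ to the new left cell.
\item For \ins{Or} and \ins{And}, remove $a_2$, insert a cell $y$ between $y_2$ and $y_1$, remove $y_2$, and remove $y_1$. For \ins{Or}, the second face carries $y\in\{y_1,y_2\}$. For \ins{And}, the third and fourth faces carry $y\in\{a_3,y_2\}$ and $y\in\{y_1,a_1\}$.
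\item For \ins{Test}, remove $a_1$ and then $y_1$. The second face carries $b_1\in\{a_2,y_1\}$.
\end{itemize}
The program begins with \ins{New}, which removes $b$ from the row, and it ends with the empty list. So the final row is $a\,b^*\,c$ for some $b^*\neq b$. Let $D$ be the resulting graph. It has $O(L^2)$ nodes and edges, and its outer face is bounded by the cycle $a,b,c,b^*$.

For a constraint $u\in\{i,j\}$, consider the expression $x_{ui}+x_{uj}-x_{ij}$ on the three edges of its face. It equals $0$ if the constraint holds, $1$ if the three labels are distinct, and $2$ if $i$ and $j$ share a label that $u$ does not have. Let $\sigma$ be the sum of these expressions. An edge lies on at most two faces, so $|\sigma_e|\leq2$. Moreover $\sigma\geq0$, with equality exactly for valid labellings. Merging coalitions cannot violate a constraint that held before. This proves (a).

For (b), take an accepting run with the given designated outcomes. Give the left spacers label $1$, the cursor nodes label $2$, and the right spacers label $3$. Give a cell label $2$ if its bit is $1$, and otherwise the label of the spacers on its side. The constraints for \ins{Or} and \ins{And} hold. So do those for \ins{Test}, since every tested bit is $1$. Lemma~\ref{lem:new} supplies valid labels for the inner nodes of each \ins{New} component, and its proof uses only the labels $1,2,3$. The edge $e_\xi$ is cut exactly when its cell has label $2$, that is, when $\xi$ is true.

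For (c), take a valid labelling and name the labels so that $(a,b,c)=(1,2,3)$. Only \ins{New} creates spacers and cursor nodes. By Lemma~\ref{lem:new} and induction along the program, all left spacers have label $1$, all cursor nodes have label $2$, and all right spacers have label $3$. In particular $b^*$ has the label of $b$.

Define a run by giving a \ins{New} instruction the outcome $1$ exactly when its left cell has label $2$. We claim that every cell with label $2$ represents a bit equal to $1$. For the left cell of a \ins{New} this is the definition. If its right cell has label $2$, then its left cell has label $1$ by Lemma~\ref{lem:new}, so the outcome is $0$ and the right bit is $1$. If the output of an \ins{Or} has label $2$, then so does one of its inputs. If the output of an \ins{And} has label $2$, then so do both inputs, because no spacer has label $2$. The claim follows by induction.

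The constraint of a \ins{Test} forces the tested cell to have label $2$. Hence the run is accepting, and its designated outcomes satisfy $\varphi$. If $\xi$ is true, the ends of $e_\xi$ have labels $1$ and $2$, so $e_\xi$ is cut.
\end{proof}


\section{Planar, Minor Free and Embedded Graphs}\label{sec:classes}
\noindent
We now derive the remaining theorems from Theorem~\ref{thm:disc}.

\subsection{Planar Graphs}\label{subsec:planar}
\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Let $\varphi$ be a 3-CNF formula with $m$ clauses. Put $\theta_e=-\sigma_e$ on $D$, and add edges $ab$, $bc$ and $ac$ with $\theta=1$ in the outer face. The gain of a structure is
\begin{equation}\label{eq:gain}
x_{ab}+x_{bc}+x_{ac}-\sigma(x).
\end{equation}
This integer is at most $3$, and it equals $3$ exactly when the structure separates $a,b,c$ and has $\sigma=0$. So the optimum is $3$ if $\varphi$ is satisfiable, and at most $2$ otherwise. Lemma~\ref{lem:unit} gives a simple planar instance with weights $\pm1$, $O(m^2)$ nodes and the same optimum.

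An algorithm with ratio above $2/3$ therefore decides $\varphi$. If it runs in time $2^{o(\sqrt n)}$, it decides 3-SAT in time $2^{o(m)}$, which contradicts the Exponential Time Hypothesis~\cite{IPZ}.
\end{proof}

The hardness does not depend on the optimum being small. If $\ell$ copies of the instance are glued at one node, their optima add up, and we must distinguish $3\ell$ from at most $2\ell$. Nor does it depend on having many coalitions, since three suffice in the satisfiable case. For general IDM valuations, one interaction among three agents is enough to rule out every positive ratio.

\begin{corollary}\label{cor:idm}
On planar graphs it is NP--hard to decide whether some coalition structure is worth more than the grand coalition, even for IDM valuations that differ from an edge sum only by a term supported on one triangle.
\end{corollary}
\begin{proof}
Use the simple graph underlying $D$ together with the edge $ac$. Let $v(C)$ be the sum of $3\sigma_e$ over the edges of $D$ inside $C$, plus $0$, $1$, $-1$ or $0$ according as $C$ contains zero, one, two or three of $a,b,c$. Of any two non-adjacent nodes, one is outside this triangle, so $v$ is IDM. A structure exceeds $v(N)$ by $3-3\sigma$ if it separates $a,b,c$, and by $-3\sigma$ otherwise. So a positive excess is possible exactly when $\varphi$ is satisfiable.
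\end{proof}

For linear programs we use the following result of Braun and Pokutta~\cite[Theorem 3.1]{BP}, which strengthens a theorem of Rothvoss~\cite{Rothvoss}. Fix $0<\varepsilon<1$ and let $k$ be even. Consider the matrix indexed by the odd node sets $U$ and the perfect matchings $M$ of $K_k$, with entries $|\delta(U)\cap M|-1+\varepsilon$. Its non-negative rank is $2^{\Omega(k)}$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\varphi$ have a variable for each edge of $K_k$. Its clauses say that every node meets a chosen edge and that no two chosen edges meet. Then $L=O(k^3)$, and the satisfying assignments are the perfect matchings. Let $G$ be the simple graph underlying $D$ together with the edge $ac$. It has $n=O(k^6)$ nodes. For each odd set $U$ define the linear function
\[
f_U(x)=x_{ab}+x_{bc}+x_{ac}-\sigma(x)-\sum_{\xi\in\delta(U)}x_{e_\xi}.
\]
We claim that $f_U\leq2$ on every cut vector. This is clear unless (\ref{eq:gain}) equals $3$. In that case Theorem~\ref{thm:disc}(c) gives a perfect matching $M$ with $x_{e_\xi}=1$ for all $\xi\in M$, and $M$ meets $\delta(U)$ because $|U|$ is odd. This proves the claim. It follows that $f_U\leq2\lambda$ on $Q$.

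By Theorem~\ref{thm:disc}(b), each perfect matching $M$ gives a point $x^M\in P(G)\subseteq Q$ with
\[
2\lambda-f_U(x^M)=|\delta(U)\cap M|-1+(2\lambda-2).
\]
These numbers are the slacks of inequalities valid for $Q$ at points of $Q$. By the factorisation theorem of Yannakakis~\cite{Yannakakis}, the non-negative rank of their matrix is at most one more than the extension complexity of $Q$. Since $0<2\lambda-2<1$, that complexity is $2^{\Omega(k)}=2^{\Omega(n^{1/6})}$.

For $\lambda=3/2$, let $Q$ be $3/2$ times the convex hull of the cuts $\delta(S)$. Then $Q\subseteq\frac32P(G)$, and $P(G)\subseteq Q$ by Lemma~\ref{lem:average} and the four colour theorem~\cite{AH}. The cut polytope of a planar graph has polynomial extension complexity~\cite{Barahona93}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:paths}]
Identify $a$ and $c$ through the outer face of $D$. Call the merged node $o$ and the resulting plane multigraph $D'$. The outer face is divided into a face $s$ bounded by $ab,bc$ and a face $t$ bounded by $ab^*,b^*c$. Let $H$ be the dual of $D'$, with weights $\sigma_e$. The nodes $s$ and $t$ have degree two in $H$. The cycles of $H$ are the {\it bonds} of $D'$, that is, the cuts with two non-empty connected sides. So the weights are conservative by Theorem~\ref{thm:disc}(a). We show that $H$ has a cycle of weight $0$ through $s$ and $t$ if and only if $\varphi$ is satisfiable.

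Such a cycle is a bond $\delta(B)$ with $b,b^*\in B$ and $o\notin B$. The set $B$ contains a path of $D$ from $b$ to $b^*$, and this path separates $a$ from $c$ in the disc. Hence $B$ and the components of $D-B$ form a structure that separates $a,b,c$ and has $\sigma=0$. So $\varphi$ is satisfiable.

Conversely, take a structure from Theorem~\ref{thm:disc}(b) and split its coalitions into connected components. It still separates $a,b,c$ and has $\sigma=0$. By (c), the connected coalition $B$ containing $b$ also contains $b^*$. By (a), $\delta(B)$ has weight $0$. Now $\delta(B)$ is the disjoint union of the bonds $\delta(K)$, where $K$ ranges over the components of $D'-B$. Each has non-negative weight, so each has weight $0$. The one with $o\in K$ is a cycle of $H$ through $s$ and $t$.

A cycle through $s$ and $t$ is the same as two internally disjoint paths between them. Now replace one edge at $t$ by a path of length three and every other edge by a path of length two, keeping the total weight of each. This makes $H$ simple and proves the first statement. The odd cycles are now exactly those through $t$, so the second statement follows by asking for a shortest odd cycle through $s$. For the third, split $s$ into two nodes of degree one and ask for a shortest odd path between them.
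\end{proof}


\subsection{Minor Free Graphs}\label{subsec:minor}
\begin{proof}[Proof of Theorem~\ref{thm:minor}]
In case (i) the class has bounded treewidth~\cite{RS}, so the problem can be solved exactly in polynomial time~\cite{VPJ12}. In case (ii), $\cG$ is not the class of all graphs, since max cut is NP--hard. It therefore excludes a minor, and all its graphs are $k$-colourable for some fixed $k$~\cite{Mader}. Lemma~\ref{lem:average} gives $\rho(\cG)\geq r(k)>1/2$, and Theorem~\ref{thm:planar} gives $\rho(\cG)\leq2/3$. Case (iii) follows from Lemma~\ref{lem:augment}, because signed max cut can be solved one component at a time.

Now consider $K_k$ minor free graphs. For $k\leq4$ we are in case (i). The $K_5$ minor free graphs include the planar graphs, are $4$-colourable~\cite{Wagner,AH}, and admit a polynomial algorithm for signed max cut~\cite{Barahona83}. Their threshold is therefore $r(4)=2/3$.

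For $k\geq6$ the class contains every planar graph with one extra node, and signed max cut is known to be NP--hard on these graphs~\cite{Barahona83}. We recall why small weights suffice. Give each edge of a planar graph weight $1$, and join each node $i$ to the extra node with weight $1-\deg(i)$. A set $S$ of original nodes spanning $e(S)$ edges has $\theta(\delta(S))=|S|-2e(S)$. The maximum of this is the independence number, which is NP--hard to compute on planar graphs~\cite{GJS}. So we are in case (iii).
\end{proof}


\subsection{Graphs on Surfaces}\label{subsec:surfaces}
\noindent
In the plane we attached one copy of $D$ to a triangle. On other surfaces we attach many copies to a larger complete graph.

\begin{definition}\label{def:blocking}
A set $\cT$ of triples of nodes of $K_k$ is \emph{blocking} if every partition that separates no triple of $\cT$ cuts at most $\lfloor k^2/4\rfloor$ edges. The graph $K_k(\cT)$ is obtained from $K_k$ by adding, for each triple, a new node adjacent to its three members.
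\end{definition}

\begin{lemma}\label{lem:blocking}
If $\cT$ is blocking and $K_k(\cT)$ embeds in $\Sigma$, then every ratio above $r(k)$ is NP--hard to achieve on graphs that embed in $\Sigma$, even with weights $\pm1$.
\end{lemma}
\begin{proof}
Each new node and its three edges can be thickened to a disc that meets the rest of the graph only in the triple. Draw a copy of $D$ in this disc instead, identifying $a,b,c$ with the triple. Put $\theta=1$ on the edges of $K_k$ and $\theta_e=-\binom k2\sigma_e$ on every copy.

If $\varphi$ is satisfiable, give the nodes of $K_k$ distinct labels and extend them to each copy by Theorem~\ref{thm:disc}(b). The gain is $\binom k2$. Now suppose that $\varphi$ is unsatisfiable. A structure that separates some triple has $\sigma\geq1$ on that copy, so its gain is at most $0$. Any other structure has gain at most $\lfloor k^2/4\rfloor$. Lemma~\ref{lem:unit} makes the weights $\pm1$.
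\end{proof}

An embedding of $K_k$ defines at each node a cyclic order of all the other nodes. A {\it corner} is a triple formed by a node and two nodes that are consecutive in its cyclic order. In a triangulation the corners are the faces. Partitions that separate no face were studied, under the name of tightness, by Arocha, Bracho and Neumann-Lara~\cite{ABN}. We need only the following observation.

\begin{lemma}\label{lem:arcs}
Suppose that a partition of an embedded $K_k$ separates no corner. Let $S$ be one of its classes and let $i\in S$. Deleting the members of $S$ from the cyclic order at $i$ leaves at most $\max(1,|S|-1)$ arcs. These arcs cover the nodes outside $S$, and each lies within one class.
\end{lemma}
\begin{proof}
Exactly $|S|-1$ nodes are deleted from the cyclic order. Two consecutive nodes outside $S$ form a corner with $i$, so they lie in the same class.
\end{proof}

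For large $k$, a few random triples suffice to make the corners blocking.

\begin{lemma}\label{lem:random}
For all large $k$ there is a blocking set $\cT$ such that $K_k(\cT)$ embeds in an orientable surface with $k^2/12+O(k\log k)$ handles.
\end{lemma}
\begin{proof}
By the Ringel--Youngs theorem~\cite{Ringel}, $K_k$ has a cellular embedding in the orientable surface with $\gamma=\lceil(k-3)(k-4)/12\rceil$ handles. Call an ordered partition $(S,A,B)$ of its nodes {\it dangerous} if it separates no corner, $S\neq\emptyset$, and $|A|,|B|\geq k/10$. By Lemma~\ref{lem:arcs}, a dangerous partition is determined by $S$ and by the choice of $A$ or $B$ for at most $|S|$ arcs. So at most $(2k)^j$ dangerous partitions have $|S|=j$.

Draw $\lceil100k\ln(8k)\rceil$ ordered triples of nodes, choosing all entries independently and uniformly. If $|S|=j$, each triple lies in $S\times A\times B$ with probability at least $j/(100k)$. The probability that none does is at most $(8k)^{-j}$. Since $\sum_{j\geq1}4^{-j}<1$, there is a choice for which every dangerous partition separates one of the triples. Discard the triples with repeated nodes, and let $\cT$ consist of the remaining ones and all the corners.

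Suppose that a partition separates no triple of $\cT$ and cuts more than $\lfloor k^2/4\rfloor$ edges. It has at least three classes. It also cuts more than half of the edges, so for large $k$ each class has at most $4k/5$ nodes. Let $S$ be a smallest class. If a largest class has at least $k/10$ nodes, let $A\neq S$ be such a class and let $B$ be the union of the remaining classes. Then $|B|\geq|S|$, so $|B|\geq(k-|A|)/2\geq k/10$. Otherwise, add classes other than $S$ to $A$ until it has at least $k/10$ nodes. Then $|A|<k/5$, and the union $B$ of the remaining classes has more than $k/10$ nodes. Merging classes cannot separate a new triple. So in both cases $(S,A,B)$ is dangerous and separates no triple of $\cT$, a contradiction. Hence $\cT$ is blocking.

It remains to embed $K_k(\cT)$. By Euler's formula the lengths of the faces satisfy
\[
\sum_f(|f|-3)=6\gamma-\frac{(k-3)(k-4)}2<6,
\]
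so only $O(1)$ corners belong to faces that are not triangles. For a triple that bounds a triangular face, we put the new node inside that face. Each of the other $O(k\log k)$ new nodes needs at most two extra handles, one for its second edge and one for its third.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surface}]
Signed max cut with unary weights is polynomial on every fixed surface. For orientable surfaces this is the theorem of Galluccio, Loebl and Vondr\'ak~\cite{GLV}, and the same method applies to the others. Indeed, $\sum_S\tau^{\theta(\delta(S))}$ is an Ising partition function, which Fisher's construction~\cite{Fisher} turns into a weighted count of perfect matchings on the same surface. An embedding can be found efficiently~\cite{Mohar}, and Tesler's formula~\cite{Tesler} then evaluates the count with a bounded number of Pfaffians. Interpolation in $\tau$ gives the maximum value. A maximum cut is recovered by fixing the edges one at a time with polynomially large weights. Lemma~\ref{lem:average} now gives
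\[
\rho(\Sigma)\geq r(\chi(\Sigma)).
\]
By the map colour theorem~\cite{Ringel} and the four colour theorem, $\chi(\Sigma)=\lfloor(7+\sqrt{1+24g})/2\rfloor$, except that $\chi=6$ for the Klein bottle. This gives all the stated lower bounds, since $\chi(\Sigma)=\sqrt{6g}+O(1)$.

We turn to the upper bounds. The sphere is covered by Theorem~\ref{thm:planar}. By Lemma~\ref{lem:arcs}, if a partition with at least three classes separates no corner, then every class has at least three nodes. So the faces of any triangulation by $K_k$ with $k\leq8$ form a blocking set $\cT$, and $K_k(\cT)$ embeds in the same surface. Now $K_6$ triangulates the projective plane and $K_7$ triangulates the torus. Every graph that embeds in the projective plane embeds in the Klein bottle, and every graph that embeds in the torus embeds in all surfaces with $g\geq3$. Lemma~\ref{lem:blocking} gives the upper bounds $r(6)=3/5$ and $r(7)=4/7$. They match the lower bounds, as $\chi\in\{7,8\}$ for $g\in\{3,4\}$.

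Finally, a graph that embeds in the orientable surface with $\gamma$ handles embeds in every surface of Euler genus at least $2\gamma+1$. By Lemma~\ref{lem:random}, there is therefore a constant $\kappa$ such that Lemma~\ref{lem:blocking} applies to $\Sigma$ whenever $k$ is large and $(k+\kappa\ln k)^2\leq6g$. We can take $k=\sqrt{6g}-O(\log g)$, and then
\[
\rho(\Sigma)\leq r(k)=\frac12+\frac1{\sqrt{24g}}+O\Bigl(\frac{\log g}g\Bigr).\qedhere
\]
\end{proof}


\section{Conclusions}\label{sec:conclusions}
\noindent
We have shown that, unless P $=$ NP, no polynomial time algorithm guarantees a larger share of the optimal gain than the best split into two coalitions does. This holds for edge sum valuations over planar graphs, $K_5$ minor free graphs, and graphs on any surface of Euler genus at most four. For larger genus our bounds agree only asymptotically. The equality $\rho(\Sigma)=r(\chi(\Sigma))$ would follow from a blocking set for $K_{\chi(\Sigma)}$ that needs no extra handles, and we do not know whether one always exists. It also remains open which numbers in $(1/2,2/3]$ are thresholds of minor closed classes, and whether the exponent $1/6$ in Theorem~\ref{thm:lp} can be raised to $1/2$.


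\begin{thebibliography}{99}

\bibitem{Andres}
B.~Andres, J.~H. Kappes, T.~Beier, U.~K\"othe, and F.~A. Hamprecht.
\newblock Probabilistic image segmentation with closedness constraints.
\newblock In {\em Proceedings of ICCV}, 2011.

\bibitem{AH}
K.~Appel and W.~Haken.
\newblock {\em Every Planar Map is Four Colorable}.
\newblock American Mathematical Society, 1989.

\bibitem{ABN}
J.~L. Arocha, J.~Bracho, and V.~Neumann-Lara.
\newblock Tight and untight triangulations of surfaces by complete graphs.
\newblock {\em Journal of Combinatorial Theory, Series B}, 63:185--199, 1995.

\bibitem{BKKZ}
Y.~Bachrach, P.~Kohli, V.~Kolmogorov, and M.~Zadimoghaddam.
\newblock Optimal coalition structures in cooperative graph games.
\newblock arXiv:1108.5248, 2011.

\bibitem{Barahona83}
F.~Barahona.
\newblock The max-cut problem on graphs not contractible to $K_5$.
\newblock {\em Operations Research Letters}, 2:107--111, 1983.

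\bibitem{Barahona93}
F.~Barahona.
\newblock On cuts and matchings in planar graphs.
\newblock {\em Mathematical Programming}, 60:53--68, 1993.

\bibitem{BP}
G.~Braun and S.~Pokutta.
\newblock The matching problem has no fully-polynomial size linear programming relaxation schemes.
\newblock arXiv:1403.6710, 2014.

\bibitem{Fisher}
M.~E. Fisher.
\newblock On the dimer solution of planar Ising models.
\newblock {\em Journal of Mathematical Physics}, 7:1776--1781, 1966.

\bibitem{FHW}
S.~Fortune, J.~Hopcroft, and J.~Wyllie.
\newblock The directed subgraph homeomorphism problem.
\newblock {\em Theoretical Computer Science}, 10:111--121, 1980.

\bibitem{FLM}
E.~Fox-Epstein, R.~Levin, and D.~Meierfrankenfeld.
\newblock PTAS for MAP assignment on pairwise Markov random fields in planar graphs.
\newblock arXiv:1504.01311, 2015.

\bibitem{GLV}
A.~Galluccio, M.~Loebl, and J.~Vondr\'ak.
\newblock Optimization via enumeration: a new algorithm for the max cut problem.
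\newblock {\em Mathematical Programming}, 90:273--290, 2001.

\bibitem{GJS}
M.~R. Garey, D.~S. Johnson, and L.~Stockmeyer.
\newblock Some simplified NP-complete graph problems.
\newblock {\em Theoretical Computer Science}, 1:237--267, 1976.

\bibitem{GuoZhang}
H.~Guo and X.~Zhang.
\newblock Approximating spin systems on planar graphs.
\newblock arXiv:2608.06172, 2026.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
\newblock Which problems have strongly exponential complexity?
\newblock {\em Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{KMZ}
P.~N. Klein, C.~Mathieu, and H.~Zhou.
\newblock Correlation clustering and two-edge-connected augmentation for planar graphs.
\newblock In {\em Proceedings of STACS}, 2015.

\bibitem{Lichtenstein}
D.~Lichtenstein.
\newblock Planar formulae and their uses.
\newblock {\em SIAM Journal on Computing}, 11:329--343, 1982.

\bibitem{LT}
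R.~J. Lipton and R.~E. Tarjan.
\newblock A separator theorem for planar graphs.
\newblock {\em SIAM Journal on Applied Mathematics}, 36:177--189, 1979.

\bibitem{Mader}
W.~Mader.
\newblock Homomorphieeigenschaften und mittlere Kantendichte von Graphen.
\newblock {\em Mathematische Annalen}, 174:265--268, 1967.

\bibitem{Mohar}
B.~Mohar.
\newblock A linear time algorithm for embedding graphs in an arbitrary surface.
\newblock {\em SIAM Journal on Discrete Mathematics}, 12:6--26, 1999.

\bibitem{Ringel}
G.~Ringel.
\newblock {\em Map Color Theorem}.
\newblock Springer, 1974.

\bibitem{RS}
N.~Robertson and P.~D. Seymour.
\newblock Graph minors V: Excluding a planar graph.
\newblock {\em Journal of Combinatorial Theory, Series B}, 41:92--114, 1986.

\bibitem{Rothvoss}
T.~Rothvoss.
\newblock The matching polytope has exponential extension complexity.
\newblock In {\em Proceedings of STOC}, 2014.

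\bibitem{Sandholm}
T.~Sandholm, K.~Larson, M.~Andersson, O.~Shehory, and F.~Tohm\'e.
\newblock Coalition structure generation with worst case guarantees.
\newblock {\em Artificial Intelligence}, 111:209--238, 1999.

\bibitem{SS}
I.~Schlotter and A.~Seb\H{o}.
\newblock Odd paths, cycles and $T$-joins: Connections and algorithms.
\newblock arXiv:2211.12862, 2022.

\bibitem{Schrijver}
A.~Schrijver.
\newblock Finding $k$ disjoint paths in a directed planar graph.
\newblock {\em SIAM Journal on Computing}, 23:780--788, 1994.

\bibitem{Tesler}
G.~Tesler.
\newblock Matchings in graphs on non-orientable surfaces.
\newblock {\em Journal of Combinatorial Theory, Series B}, 78:198--231, 2000.

\bibitem{VPJ}
T.~D. Voice, M.~Polukarov, and N.~R. Jennings.
\newblock Graph coalition structure generation.
\newblock arXiv:1102.1747, 2011.

\bibitem{VPJ12}
T.~Voice, M.~Polukarov, and N.~R. Jennings.
\newblock Coalition structure generation over graphs.
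\newblock {\em Journal of Artificial Intelligence Research}, 45:165--196, 2012.

\bibitem{Wagner}
K.~Wagner.
\newblock \"Uber eine Eigenschaft der ebenen Komplexe.
\newblock {\em Mathematische Annalen}, 114:570--590, 1937.

\bibitem{Yannakakis}
M.~Yannakakis.
\newblock Expressing combinatorial optimization problems by linear programs.
\newblock {\em Journal of Computer and System Sciences}, 43:441--466, 1991.

\bibitem{YIF}
J.~Yarkony, A.~Ihler, and C.~C. Fowlkes.
\newblock Fast planar correlation clustering for image segmentation.
\newblock In {\em Proceedings of ECCV}, 2012. arXiv:1208.0378.

\bibitem{Yeh}
D.~Y. Yeh.
\newblock A dynamic programming approach to the complete set partitioning problem.
\newblock {\em BIT Numerical Mathematics}, 26:467--474, 1986.

\end{thebibliography}

\end{document}
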